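\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vcdim}{\text{\rm VC-dim}}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}

\title{On the Vapnik-Chervonenkis dimension and the shattering coefficients
of boxes with prescribed side lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axis-parallel cubes in $\R^d$ are known to have Vapnik-Chervonenkis dimension $\lfloor(3d+1)/2\rfloor$. We improve this theorem in two ways. First, we let the vector of side lengths range over an arbitrary set of pseudo-dimension $p$. For $d\geq2$, the possible values of the VC dimension are exactly the integers from $\lfloor(3d+p)/2\rfloor$ to $\min\{2d,\lfloor(3d+5p)/2\rfloor\}$, and the smallest is taken whenever the set is closed under coordinatewise minima. Second, we measure how far cubes are from shattering larger samples. On an optimal sample exceeding the VC dimension by $m\leq d$ points, they produce a proportion $\exp(-m\,2^{-\Theta(d/m)})$ of all labellings. Hence cubes pass from producing almost all labellings to almost none at sample size $3d/2+\Theta(d/\log d)$.
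\end{abstract}

\section{Introduction}

Let $\mathcal E$ be a concept class on a set $X$, that is, a family of subsets of $X$. Each member of $\mathcal E$ labels the points of a finite sample $S\subset X$ as lying inside or outside it. If all $2^{\#S}$ labellings arise in this way, then $\mathcal E$ \emph{shatters} $S$. The \emph{Vapnik-Chervonenkis dimension} $\vcdim(\mathcal E)$, which goes back to \cite{VC}, is the supremum of the sizes of the shattered samples. Finer information is carried by the \emph{shattering coefficients}
$$
\mathcal N(\mathcal E,n)=\max_{\#S=n}\#\{C\cap S: C\in\mathcal E\}.
$$
The Sauer--Shelah lemma \cite{Sauer,Shelah} states that $\mathcal N(\mathcal E,n)\leq\sum_{j\leq v}\binom nj$ when $\vcdim(\mathcal E)\leq v$. This bound is at least $2^{n-1}$ for all $n\leq2v$. A gap of that size does occur: by Cover's theorem \cite{Cover}, half-spaces in $\R^d$ produce almost all labellings of $(2-\varepsilon)d$ points in general position when $d$ is large, although their VC dimension is $d+1$.

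The VC dimension is known exactly for several geometric classes in $\R^d$. It is $d+1$ for Euclidean balls, by Dudley \cite{Dudley}, and $2d$ for axis-parallel boxes, by Wenocur and Dudley \cite{WD}. For the class $\mathcal C_d$ of axis-parallel cubes, which are the balls of $\ell_\infty^d$, one has
\begin{equation}\label{eq:cubes}
\vcdim(\mathcal C_d)=\lfloor(3d+1)/2\rfloor .
\end{equation}
Despr\'es \cite{Despres} stated this formula and proved the upper bound. G\'omez G\'omez and Kaufmann \cite{GK} found a gap in his lower bound and gave a complete proof. Related work changes the space or the norm. Gillibert, Lachmann and M\"ullner \cite{GLM} showed that boxes and cubes on the $d$-torus have VC dimension $(1+o(1))d\log_2d$. Bhusal, Do, Merkurjev, Miller and Wojtowytsch \cite{BDMMW} bounded the VC dimension of balls in several other metric spaces, including $\ell_1^d$.

\medskip

Here we stay in $\R^d$ and ask two questions about \eqref{eq:cubes}. What happens if equality of the sides is replaced by an arbitrary constraint? And how many labellings do cubes produce on samples too large to be shattered?

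All intervals will be closed, with length $|I|\in(0,\infty]$, so that half-lines and $\R$ have length $\infty$. For a nonempty set $L\subset(0,\infty]^d$, consider the class of boxes
$$
\mathcal R_L=\{I_1\times\dots\times I_d:(|I_1|,\dots,|I_d|)\in L\}.
$$
Each $\mathbf w\in\R^d$ gives a concept class on $\{1,\dots,d\}$, namely
$$
\mathcal P(L,\mathbf w)=\big\{\{i:s_i<w_i\}:\mathbf s\in L\big\}.
$$
The largest VC dimension of such a class is the \emph{pseudo-dimension} of $L$, in the sense of Pollard \cite{Pollard}. We call $L$ \emph{min-closed} if it contains the coordinatewise minimum of any two of its elements. Cubes correspond to the diagonal of $(0,\infty)^d$, which is min-closed and has pseudo-dimension $1$.

\begin{mainthm}\leavevmode
\begin{enumerate}
\item[(i)] Let $d\geq2$, and let $L\subset(0,\infty]^d$ be nonempty, of pseudo-dimension $p$. Then
$$
\Big\lfloor\frac{3d+p}2\Big\rfloor\leq\vcdim(\mathcal R_L)\leq\min\Big\{2d,\Big\lfloor\frac{3d+5p}2\Big\rfloor\Big\},
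$$
with equality on the left if $L$ is min-closed. For each $0\leq p\leq d$, every integer in this range is attained by some $L$ of pseudo-dimension $p$.
\item[(ii)] There is an absolute constant $c>0$ such that, for all integers $d,m\geq1$ and $n=\lfloor(3d+1)/2\rfloor+m$,
$$
c\,m\,2^{-4d/m}\leq n-\log_2\mathcal N(\mathcal C_d,n)\leq2m\,2^{-d/(2m)}.
$$
\end{enumerate}
\end{mainthm}

Part (i) contains both \eqref{eq:cubes} and the theorem of Wenocur and Dudley, and it interpolates between them. If the axes are divided into $p$ groups and the sides must be equal within each group, the VC dimension is $\lfloor(3d+p)/2\rfloor$, whatever the sizes of the groups. If $L$ is a single point, the VC dimension is $\lfloor3d/2\rfloor$. This covers the translates of a fixed cube, and also the class $\mathcal D_d$ of \emph{degenerate balls} (products of unbounded intervals), whose VC dimension was asked for in \cite{GK}.

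Part (ii) shows that on any sample of at least $(3/2+\varepsilon)d$ points, cubes produce only an exponentially small proportion of the labellings. From \eqref{eq:cubes} and the Sauer--Shelah lemma one gets this only beyond $3d$ points. Thus cubes shatter larger samples than half-spaces or Euclidean balls do, but they stop fitting random labels earlier.

We obtain the Main Theorem from three statements. In each of them, $L\subset(0,\infty]^d$ is nonempty and has pseudo-dimension $p$. The first is a construction.

\begin{thmx}\label{thm:A}
Let $v=\lfloor(3d+p)/2\rfloor$. Then $\vcdim(\mathcal R_L)\geq v$ and, for each $m\geq1$,
$$
\log_2\mathcal N(\mathcal R_L,v+m)\geq v+m-m\,2^{-\lfloor(d-p)/(2m)\rfloor}.
$$
\end{thmx}

For $0\leq p\leq k\leq d$, let $L_{k,p}$ be the set of vectors in $(0,\infty]^d$ having at most $p$ finite entries, all among the first $k$. It has pseudo-dimension $p$, since members of $\mathcal P(L_{k,p},\mathbf w)$ have at most $p$ elements, and $\{1,\dots,p\}$ is shattered when $\mathbf w=(1,\dots,1)$.

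\begin{thmx}\label{thm:B}
Let $d\geq2$. Then $2\,\vcdim(\mathcal R_L)\leq3d+\min\{d,5p\}$, and $2\,\vcdim(\mathcal R_L)\leq3d+p$ if $L$ is min-closed. Moreover, for $p\leq k\leq d$,
$$
\vcdim(\mathcal R_{L_{k,p}})=\Big\lfloor\frac{3d+\min\{k,5p\}}2\Big\rfloor .
$$
\end{thmx}

For example, boxes with at most $\lceil d/5\rceil$ bounded factors already have VC dimension $2d$. The last statement bounds the number of labellings from above.

\begin{thmx}\label{thm:C}
Put $M=1$ if $L$ is totally ordered by coordinatewise comparison, and $M=\sum_{j\leq p}\binom dj$ otherwise. For each $m\geq1$ and $n=\lfloor(3d+1)/2\rfloor+m$,
$$
\log_2\mathcal N(\mathcal R_L,n)\leq n-c\,m\,2^{-4d/m}+\log_2M,
$$
where $c>0$ is an absolute constant.
\end{thmx}

Part (i) of the Main Theorem follows from Theorems \ref{thm:A} and \ref{thm:B}; all intermediate values appear as $k$ runs from $p$ to $d$. Part (ii) follows from Theorems \ref{thm:A} and \ref{thm:C} with $p=M=1$, because $\lfloor(d-1)/(2m)\rfloor\geq d/(2m)-1$.

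Two ingredients come from the earlier proofs of \eqref{eq:cubes}. The count of extreme points in Proposition \ref{prop:count} is that of Despr\'es \cite{Despres}. The idea of placing three-point sets in complementary coordinate planes, together with an antipodal pair on a further axis, is that of G\'omez G\'omez and Kaufmann \cite{GK}. The new arguments concern the points lying behind the extreme ones. The second point in each direction accounts for the constant $5$, and the deeper points govern Theorem \ref{thm:C}.

\medskip

Section 2 contains the proofs of the three theorems.

\section{Proof of main results}

We write $\pi_i$ for the coordinate projections and $\mathbf e_i$ for the canonical basis vectors. A box $B$ \emph{removes} $T$ from $S$ if $S\setminus B=T$. Counting labellings amounts to counting the subsets that can be removed.

Let $S\subset\R^d$ be finite, with $\#S\geq2$. For each axis $i$, order $S$ by increasing $i$th coordinate, breaking ties arbitrarily. This ordering and its reverse are the two \emph{lists} of axis $i$. Denote their first points by $\mathbf l_i$ and $\mathbf u_i$, and call $w_i=\pi_i(\mathbf u_i)-\pi_i(\mathbf l_i)$ the $i$th \emph{width} of $S$. A box $B=\prod I_i$ \emph{cuts} from the first list of axis $i$ the points whose $i$th coordinate is to the left of $I_i$, and from the second list those whose $i$th coordinate is to the right of $I_i$. So $B$ cuts an initial segment, possibly empty, from each of the $2d$ lists, and the union of these segments is $S\setminus B$.

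A point of $S$ is \emph{hidden} if it is first in no list. An axis $i$ is \emph{private} if each of $\mathbf l_i,\mathbf u_i$ is first in exactly one list. Distinct private axes have disjoint pairs $\{\mathbf l_i,\mathbf u_i\}$.

We need one counting inequality and two small configurations.

\begin{prop}\label{prop:count}
If $S$ has $h$ hidden points and $\kappa$ private axes, then $2\,\#S\leq3d+2h+\kappa$.
\end{prop}

\begin{proof}
Let $a$ be the number of points that are first in exactly one list. A private axis supplies two of them and any other axis at most one, so $a\leq d+\kappa$. Counting the lists by their first points gives $2d\geq a+2(\#S-h-a)$. Hence $2\,\#S\leq2d+2h+a\leq3d+2h+\kappa$.
\end{proof}

\begin{prop}\label{prop:plane}
Let $X\subset\R^2$ consist of $\mathbf a=(2,0)$, $\mathbf b=(1,1)$ and $\mathbf c=(-1,-1)$. Each $T\subset X$ is removed from $X$ by a degenerate ball containing $\mathbf 0$ and $\mathbf b/2$. If $\mathbf b\in T$, then $T$ is also removed by a degenerate ball containing $\mathbf 0$ but not $\mathbf b/2$. All finite endpoints of the factors can be taken in $[0,1]$.
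\end{prop}

\begin{proof}
Use the following table, with $\tau=1/2$ for the first assertion and $\tau=0$ for the second.
\[
\begin{array}{c|c@{\qquad}c|c}
T&\text{box}&T&\text{box}\\ \hline
\emptyset&\R\times\R&\{\mathbf b\}&\R\times(-\infty,\tau]\\
\{\mathbf a\}&(-\infty,1]\times\R&\{\mathbf a,\mathbf b\}&(-\infty,\tau]\times\R\\
\{\mathbf c\}&\R\times[0,\infty)&\{\mathbf b,\mathbf c\}&[0,\infty)\times(-\infty,\tau]\\
\{\mathbf a,\mathbf c\}&(-\infty,1]\times[0,\infty)&X&(-\infty,\tau]\times[0,\infty)
\end{array}
\]
\end{proof}

\begin{prop}\label{prop:five}
For $1\leq a\leq5$, some set of $2a$ points in $\R^a$ is shattered by the boxes that contain $\mathbf 0$ and have at most one bounded factor.
\end{prop}

\begin{proof}
Take first $a=5$. Index the axes by $\Z_5$ and put
$$
\mathbf x_i=-2\mathbf e_i,\qquad\mathbf y_i=2\mathbf e_i-\mathbf e_{i-1}+\mathbf e_{i-2}\qquad(i\in\Z_5).
$$
The $i$th coordinates of $\mathbf x_i,\mathbf y_{i+1},\mathbf y_{i+2},\mathbf y_i$ are $-2,-1,1,2$ respectively, and those of the other six points vanish.

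Let $T$ be a subset of the ten points, and let $F=\{i:\mathbf x_i,\mathbf y_i\in T\}$. For $i\notin F$, choose $I_i$ among $\R$, $[-1,\infty)$ and $(-\infty,1]$ so that axis $i$ cuts exactly $T\cap\{\mathbf x_i,\mathbf y_i\}$. This suffices if $F=\emptyset$. Otherwise, after a cyclic shift of the indices, $F$ is one of
$$
\{0\},\quad\{0,1\},\quad\{0,2\},\quad\{0,1,2\},\quad\{0,2,3\},\quad\{0,1,2,3\},\quad\Z_5 .
$$
In every case, each $j\in F\setminus\{0\}$ satisfies $j-1\in F$ or $j=2$. For $i\in F$, let $\alpha_i=-1/2$ if $i+1\in F$, and $\alpha_i=-1$ if not. Let $\gamma=1/2$ if $2\in F$, and $\gamma=1$ if not. Set
$$
I_0=[\alpha_0,\gamma],\qquad I_i=[\alpha_i,\infty)\quad(i\in F\setminus\{0\}).
$$
Each axis $i\in F$ cuts $\mathbf x_i$, and it cuts $\mathbf y_{i+1}$ when $i+1\in F$. Axis $0$ also cuts $\mathbf y_0$, and it cuts $\mathbf y_2$ when $2\in F$. These axes cut nothing else, so $\prod I_i$ removes $T$.

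For $a<5$, keep $a$ of the axes and the $2a$ points with those indices. If $T$ consists of kept points, the box above has $I_i=\R$ on every discarded axis. We may therefore project onto the kept axes.
\end{proof}

We can now prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:A}]
Choose $\mathbf w$ and a set $J$ of $p$ axes shattered by $\mathcal P(L,\mathbf w)$. For each $F\subset J$, fix $\mathbf s^F\in L$ with $\{j\in J:s^F_j<w_j\}=F$. In particular, $w_j>0$ for $j\in J$. After dilating $L$ and $\mathbf w$, we may assume that all entries of these finitely many vectors are at least $3$.

Group the axes outside $J$ into $g=\lfloor(d-p)/2\rfloor$ coordinate planes and at most one single axis. Let $S$ consist of the points $\pm(w_j/2)\mathbf e_j$ for $j\in J$, a copy of the set $X$ of Proposition \ref{prop:plane} in each plane, and the point $\mathbf e_i$ if there is a single axis $i$. Then $\#S=2p+\lfloor3(d-p)/2\rfloor=v$.

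Given $T\subset S$, let $F$ be the set of $j\in J$ for which both points $\pm(w_j/2)\mathbf e_j$ are in $T$. For $j\in F$, take $I_j=[-s_j^F/2,s^F_j/2]$, which cuts both. On each axis of $J\setminus F$, and on the single axis, take whichever of $\R$, $[0,\infty)$, $(-\infty,0]$ cuts exactly the points of $T$ on that axis. In the planes, use Proposition \ref{prop:plane}. All the intervals contain $0$, so the choices do not interfere and $\prod I_i$ removes $T$.

It remains to give $I_i$ the length $s_i^F$ when $i\notin F$ and $s^F_i<\infty$. Put $Q_i=[-w_i/2,w_i/2]$ if $i\in J$, and $Q_i=[-1,2]$ otherwise. Then $\pi_i(S)\subset Q_i$ and $|Q_i|\leq s_i^F$. If $I_i=\R$, replace it by an interval of length $s^F_i$ containing $Q_i$. If $I_i$ is a half-line, its endpoint is in $Q_i$; replace it by its subinterval of length $s_i^F$ with that endpoint. Neither operation changes $I_i\cap Q_i$. Thus $\mathcal R_L$ shatters $S$.

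Now let $\beta=\lfloor g/m\rfloor=\lfloor(d-p)/(2m)\rfloor$. If $\beta=0$, the second assertion reads $\mathcal N(\mathcal R_L,v+m)\geq2^v$, and we just add $m$ arbitrary points to $S$. Otherwise, choose disjoint sets $G_1,\dots,G_m\subset S$, each made of $\beta$ copies of $\mathbf b$, and add to $S$ the points
$$
\mathbf z_t=\frac12\sum_{\mathbf y\in G_t}\mathbf y\in\prod_iQ_i\qquad(t=1,\dots,m).
$$
By Proposition \ref{prop:plane}, the box constructed above can always be made to contain $\mathbf z_t$, and it can be made to miss $\mathbf z_t$ whenever $T$ meets $G_t$. These choices involve different planes for different $t$. So a subset of the enlarged sample can be removed provided that, for every $t$, its intersection with $G_t\cup\{\mathbf z_t\}$ is not $\{\mathbf z_t\}$. The proportion of such subsets is
$$
(1-2^{-\beta-1})^m\geq2^{-m2^{-\beta}},
$$
since $1-x/2\geq2^{-x}$ on $[0,1]$.
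\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $\mathcal R_L$ shatter $S$. As $d\geq2$, we may assume $\#S\geq3$ when proving the upper bounds. Every singleton can be removed, so no point is hidden. By Proposition \ref{prop:count},
\begin{equation}\label{eq:private}
2\,\#S\leq3d+\#\Pi,
\end{equation}
where $\Pi$ is the set of private axes. Let $\mathbf w$ be the vector of widths of $S$.

For $i,j\in\Pi$, draw an arrow from $i$ to $j$ if the second point of one of the lists of axis $i$ is $\mathbf l_j$ or $\mathbf u_j$. At most two arrows leave each vertex. There are no loops, because $\mathbf l_i$ and $\mathbf u_i$ are at the two ends of both lists of axis $i$ and $\#S\geq3$. Call $F\subset\Pi$ \emph{independent} if no arrow joins two of its elements. We claim that for each independent $F$ there is $\mathbf s^F\in L$ with
\begin{equation}\label{eq:pattern}
\{i\in\Pi:s^F_i<w_i\}=F.
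\end{equation}

To see this, take a box $\prod I_i\in\mathcal R_L$ removing $T=\bigcup_{i\in F}\{\mathbf l_i,\mathbf u_i\}$, and let $\mathbf s^F$ be its vector of side lengths. For $j\in\Pi\setminus F$ the box contains $\mathbf l_j$ and $\mathbf u_j$, so $s^F_j\geq w_j$. A nonempty segment cut by the box starts at a point of $T$, so it belongs to a list of an axis in $F$. By independence, the second point of that list is not in $T$, and the segment is a single point. Therefore each point of $T$ is cut from the list in which it is first. For $i\in F$, this places $I_i$ strictly between $\pi_i(\mathbf l_i)$ and $\pi_i(\mathbf u_i)$, so $s_i^F<w_i$. The claim is proved.

Subsets of independent sets are independent. By \eqref{eq:pattern}, every independent set is thus shattered by $\mathcal P(L,\mathbf w)$, and has at most $p$ elements. Any $a\geq1$ vertices span at most $2a$ arrows, so one of them has at most four neighbours among the others. By induction, $\Pi$ is a union of five independent sets. Hence $\#\Pi\leq\min\{d,5p\}$, and \eqref{eq:private} gives the first bound.

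Suppose that $L$ is min-closed. The empty set and all singletons are independent. For any other $F\subset\Pi$, the coordinatewise minimum of the vectors $\mathbf s^{\{i\}}$, $i\in F$, lies in $L$ and satisfies \eqref{eq:pattern}. So $\Pi$ itself is shattered, $\#\Pi\leq p$, and \eqref{eq:private} gives the second bound.

\medskip

Finally, let $L=L_{k,p}$ and $k'=\min\{k,5p\}$. For $i\in\Pi$, the $i$th entry of $\mathbf s^{\{i\}}$ is finite, so $i\leq k$. Thus $\#\Pi\leq k'$ and $\#S\leq\lfloor(3d+k')/2\rfloor$.

For the reverse inequality, divide the first $k'$ axes into at most $p$ groups of size at most five. In the subspace spanned by each group, place the set of Proposition \ref{prop:five}. On the remaining axes, place copies of $X$ and at most one basis vector, as in the proof of Theorem \ref{thm:A}. Each piece is shattered by boxes containing the origin of its subspace, so products of these boxes shatter the union. Such a product has at most $p$ bounded factors, all among the first $k$. The union has $2k'+\lfloor3(d-k')/2\rfloor=\lfloor(3d+k')/2\rfloor$ points.
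\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Fix $S\subset\R^d$ with $\#S=n$, together with its lists. Colour its points black or white, independently and with equal probabilities. We must bound the probability that the set $T$ of black points can be removed by a member of $\mathcal R_L$.

Proposition \ref{prop:count} will provide about $m$ disjoint local obstructions. We show that many of them are active for a random colouring, and that a box can overcome an active one only by cutting a long black segment from some list. Set
$$
r=\lceil d/m\rceil,\qquad\lambda=100r,\qquad\mu=512r\lambda,\qquad R=\lambda\mu<2^{23}r^3,
$$
$$
\delta=13^{-16d/(15m)},\qquad\theta=\frac{m\delta}{512R^3}.
$$
Note that $13^{16/15}<16$, so $2^{-4r}\leq\delta\leq1$.

\medskip

\emph{Step 1: points near the front of many lists.} We reveal some colours, one at a time. At any moment, the \emph{live part} of a list $\sigma$ is the sequence of its unrevealed points that precede all its revealed white points. The \emph{head} $H_\sigma$ consists of the first $\lambda$ points of the live part, or of all of them if there are fewer. A point is \emph{popular} if it lies in more than $\mu$ heads. While there is a popular point and fewer than $b=\lfloor m/16\rfloor$ colours have been revealed, choose a popular point by a fixed rule and reveal its colour. The procedure \emph{fails} if a popular point remains when it stops. Let $\eta$ be the probability of failure.

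The sum $\Phi=\sum_\sigma\#H_\sigma$ is initially at most $2d\lambda\leq\mu m/256$. No term ever increases, since live parts only lose points. When a popular point turns out to be white, every head containing it becomes shorter, and $\Phi$ drops by more than $\mu$. In case of failure, the final value of $\Phi$ still exceeds $\mu$. Failure therefore requires that $b$ colours be revealed, with at most $m/256-1$ of them white.

This is impossible if $m<256$. Otherwise $b\geq m/32$. The successively revealed colours are independent and fair, and a binomial variable $\xi$ with parameters $b$ and $1/2$ has $\E\,2^{-\xi}=(3/4)^b\leq2^{-b/4}$. By Markov's inequality, and since $\theta\leq m/512$, we obtain in both cases
\begin{equation}\label{eq:eta}
\eta\leq\tfrac12\,2^{-m/256}\leq\tfrac12e^{-\theta}.
\end{equation}

In Steps 2--4 we condition on one successful outcome of the procedure. The set $S'$ of unrevealed points, the live parts and the heads are then fixed. Each point lies in at most $\mu$ heads, and the colours on $S'$ are still independent and fair. The \emph{run} of a list is the longest black initial segment of its live part. If a box removes $T$, then every point of $S'$ that it cuts from a list lies in the run of that list.

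\medskip

\emph{Step 2: long runs cover few points.} Call a list \emph{long} if its head has $\lambda$ points, all black. Let $Y$ be the size of the union of the runs of the long lists. We show that
\begin{equation}\label{eq:Y}
\E\,e^{Y/R}\leq e^{2\theta}.
\end{equation}

Call a family $\mathcal A$ of lists, possibly empty, \emph{admissible} if their heads are pairwise disjoint and have $\lambda$ points each. Let $\mathcal A^*$ be the family of lists whose head meets the head of a member of $\mathcal A$. Then $\#\mathcal A^*\leq R\,\#\mathcal A$. Let $Y_{\mathcal A}$ be the size of the union of the runs of the lists in $\mathcal A^*$, and let $\chi_{\mathcal A}$ be the indicator of the event that all members of $\mathcal A$ are long. This event has probability $2^{-\lambda\#\mathcal A}$.

Given $\chi_{\mathcal A}=1$, read the live parts of the lists in $\mathcal A^*$ one after another, each up to its first white point or its end. Whatever has been seen before, the number of new black points found in a list is stochastically dominated by a variable $G$ with $\PP(G=j)=2^{-j-1}$ for $j\geq0$. Since $\E\,e^{G/R}=(2-e^{1/R})^{-1}\leq e^{2/R}$, we get
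$$
\E\big(\chi_{\mathcal A}\,e^{Y_{\mathcal A}/R}\big)\leq\big(2^{-\lambda}e^{\lambda/R}e^2\big)^{\#\mathcal A}\leq(e^32^{-\lambda})^{\#\mathcal A}.
$$
For any colouring, a maximal admissible family $\mathcal A$ of long lists has all long lists in $\mathcal A^*$, and so satisfies $Y\leq Y_{\mathcal A}$. Summing over all admissible families yields
$$
\E\,e^{Y/R}\leq(1+e^32^{-\lambda})^{2d}\leq\exp(41d\,2^{-\lambda}).
$$
This implies \eqref{eq:Y}, because
$$
\frac{41d\,2^{-\lambda}}{2\theta}\leq41r\cdot2^{-100r}\cdot256R^3\cdot2^{4r}\leq2^{83}r^{10}2^{-96r}<1.
$$

\emph{Step 3: the obstructions.} From now on, the points $\mathbf l_i,\mathbf u_i$, the widths $w_i$, hidden points and private axes all refer to $S'$, with the lists inherited from $S$. Note that $\#S'\geq n-b\geq3$.

Divide $L$ into at most $M$ parts $L'$ such that each $\mathcal P(L',\mathbf w)$ is a chain under inclusion. If $L$ is totally ordered, one part suffices. Otherwise, group the vectors $\mathbf s$ according to the set $\{i:s_i<w_i\}$; by the Sauer--Shelah lemma there are at most $M$ such sets. Fix one part $L'$. By the chain property, any two axes can be named $i$ and $j$ in such a way that
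\begin{equation}\label{eq:chain}
s_j\geq w_j\ \Longrightarrow\ s_i\geq w_i\qquad\text{for all }\mathbf s\in L'.
\end{equation}

Suppose that $S'$ has $h$ hidden points and $\kappa$ private axes. To each hidden point $\mathbf x$, associate the pair of sets $(\{\mathbf x\},\emptyset)$. Form $\lfloor\kappa/2\rfloor$ disjoint couples of private axes, and to each couple, named as in \eqref{eq:chain}, associate $(\{\mathbf l_i,\mathbf u_i\},\{\mathbf l_j,\mathbf u_j\})$. This gives pairs $(N_t,P_t)$, $t=1,\dots,q$, whose $2q$ sets are pairwise disjoint. By Proposition \ref{prop:count},
$$
q=h+\lfloor\kappa/2\rfloor\geq\#S'-(3d+1)/2.
$$
Since $q$ is an integer, $q\geq m-b\geq15m/16$.

Call a list \emph{relevant} for $t$ if its first point in $S'$ is not in $N_t$. We claim that a box $\prod I_i\in\mathcal R_{L'}$ which contains $P_t$ and misses $N_t$ must cut a point of $N_t$ from a relevant list. For a hidden point, all lists are relevant and there is nothing to prove. For a couple $i,j$, the box has $|I_j|\geq w_j$, hence $|I_i|\geq w_i$ by \eqref{eq:chain}. Also $I_i$ contains $\pi_i(\mathbf l_j)$, which lies between $\pi_i(\mathbf l_i)$ and $\pi_i(\mathbf u_i)$. So $I_i$ contains one of these last two numbers. The corresponding point of $N_t$ is then cut from a list of another axis, and that list is relevant because $i$ is private.

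If $\sigma$ is relevant for $t$ and $H_\sigma$ meets $N_t$, let $W_{t,\sigma}$ be the set of points of $H_\sigma$ preceding all points of $N_t$. It is nonempty by relevance. Let $E_t$ be the event that $N_t$ is black, $P_t$ is white, and each of the sets $W_{t,\sigma}$ contains a white point.

Suppose that a member of $\mathcal R_{L'}$ removes $T$ and that $E_t$ occurs. By the claim, a point of $N_t$ lies in the run of a relevant list $\sigma$. The head $H_\sigma$ cannot meet $N_t$, as $W_{t,\sigma}$ would then be black. So the run extends beyond the head, and $\sigma$ is long. Since the sets $N_t$ are disjoint, we conclude:
\begin{equation}\label{eq:few}
\text{if $\mathcal R_{L'}$ can remove $T$, then at most $Y$ of the events $E_t$ occur.}
\end{equation}

\emph{Step 4: many obstructions are active.} We use Harris's inequality \cite{Harris}: for independent colours, if each of several events is preserved when a point turns from black to white, then the probability of their intersection is at least the product of their probabilities. The conditions on $P_t$ and on the sets $W_{t,\sigma}$ are of this kind, and they do not involve $N_t$. Hence
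$$
\PP(E_t)\geq\frac1{16}\prod_\sigma\big(1-2^{-\#W_{t,\sigma}}\big),
$$
the product being over the lists for which $W_{t,\sigma}$ is defined. For fixed $\sigma$, the numbers $\#W_{t,\sigma}$ are distinct positive integers. Moreover,
$$
\prod_{j\geq1}(1-2^{-j})\geq\frac12\cdot\frac34\cdot\Big(1-\sum_{j\geq3}2^{-j}\Big)=\frac9{32}>13^{-1/2}.
$$
There are $2d$ lists, so $\prod_t\PP(E_t)\geq16^{-q}13^{-d}$. By the inequality of arithmetic and geometric means,
$$
\sum_t\PP(E_t)\geq\frac q{16}\,13^{-d/q}\geq\frac{m\delta}{32}.
$$

The event $E_t$ depends only on the colours in $U_t=N_t\cup P_t\cup\bigcup_\sigma W_{t,\sigma}$. Because no point is popular, $\#U_t\leq4+2\mu(\lambda-1)\leq2R$, and each point belongs to at most $1+\mu(\lambda-1)\leq R$ of the sets $U_t$. So each $U_t$ meets fewer than $2R^2$ of the others. We can therefore divide the indices greedily into $2R^2$ classes, within each of which the sets $U_t$ are pairwise disjoint. In one of the classes, the probabilities $\PP(E_t)$ add up to at least $m\delta/(64R^2)$. Let $Z$ count the events of this class that occur. These events are independent and $1-e^{-1/R}\geq1/(2R)$, so
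$$
\E\,e^{-Z/R}\leq\exp\Big(-\frac{m\delta}{128R^3}\Big)=e^{-4\theta}.
$$
By \eqref{eq:few}, the Cauchy--Schwarz inequality and \eqref{eq:Y}, the probability that $\mathcal R_{L'}$ can remove $T$ is at most
$$
\PP(Z\leq Y)\leq\E\,e^{(Y-Z)/(2R)}\leq\big(\E\,e^{Y/R}\big)^{1/2}\big(\E\,e^{-Z/R}\big)^{1/2}\leq e^{-\theta}.
$$

\emph{Step 5: conclusion.} Sum over the parts $L'$ and undo the conditioning. By \eqref{eq:eta}, the probability that $\mathcal R_L$ can remove $T$ is at most
$$
\eta+(1-\eta)Me^{-\theta}\leq M\big(e^{-\theta}+\eta(1-e^{-\theta})\big)\leq Me^{-\theta}\,\frac{3-e^{-\theta}}2\leq Me^{-\theta/2}.
$$
The last inequality is $x(3-x^2)\leq2$ for $x=e^{-\theta/2}\in[0,1]$. Finally, $R^3<2^{69}(1+d/m)^9$ and $13^{16/15}<16$, so $\theta/2\geq c\,m\,16^{-d/m}$ for an absolute constant $c>0$. Since $S$ was arbitrary, the theorem follows.
\end{proof}

\section{Final remarks}

The case $L=\{(\infty,\dots,\infty)\}$ of the Main Theorem gives $\vcdim(\mathcal D_d)=\lfloor3d/2\rfloor$ for all $d\geq2$. Proposition 3 in the April 2021 arXiv version of \cite{GK} leaves two possible values for even $d$, and states the value $(3d+1)/2$ for odd $d$. The latter is correct for $d=1$, but too large by one for odd $d\geq3$. This special case can also be read off from the proof of Theorem A in that paper.

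For $m$ much larger than $d$, the Sauer--Shelah lemma gives a better upper bound than Theorem \ref{thm:C}. The interest of part (ii) of the Main Theorem lies in the range $m=O(d)$, where it locates the sample size at which cubes stop fitting random labels.

\begin{prop}\label{prop:threshold}
Let $d\to\infty$ and $n=\lfloor(3d+1)/2\rfloor+m$, with $m=m(d)\geq1$. Then
$$
\frac{\mathcal N(\mathcal C_d,n)}{2^n}\longrightarrow
\begin{cases}
1,&\text{if }m\leq d/(2\log_2d),\\
0,&\text{if }m\geq5d/\log_2d.
\end{cases}
$$
\end{prop}

\begin{proof}
In the first case, $2m\,2^{-d/(2m)}\leq1/\log_2d\to0$. In the second, $m\,2^{-4d/m}\geq5d^{1/5}/\log_2d\to\infty$. Apply part (ii) of the Main Theorem.
\end{proof}

More generally, Theorems \ref{thm:A} and \ref{thm:C} place this transition at $(3/2+o(1))d$ for every sequence of sets $L$ of pseudo-dimension $o(d)$, since then $\log_2M=o(d)$. The constants in Proposition \ref{prop:threshold} have not been optimized. We do not know whether the transition for cubes occurs at $3d/2+(\gamma+o(1))d/\log_2d$ for a single constant $\gamma$.

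\begin{thebibliography}{99}

\bibitem{BDMMW}
G.~Bhusal, D.~Do, E.~Merkurjev, K.~Miller and S.~Wojtowytsch.
\newblock VC-dimension of distance-ball classifiers in geometric machine learning.
\newblock arXiv:2611.13337, 2026.

\bibitem{Cover}
T.~M. Cover.
\newblock Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\newblock {\em IEEE Trans. Electronic Computers}, EC-14:326--334, 1965.

\bibitem{Despres}
C.~J.~J. Despr\'es.
\newblock The Vapnik-Chervonenkis dimension of cubes in $\R^d$.
\newblock arXiv:1412.6612.

\bibitem{Dudley}
R.~M. Dudley.
\newblock Balls in $\R^k$ do not cut all subsets of $k+2$ points.
\newblock {\em Adv. Math.}, 31:306--308, 1979.

\bibitem{GLM}
P.~Gillibert, T.~Lachmann and C.~M\"ullner.
\newblock The VC-dimension of axis-parallel boxes on the torus.
\newblock arXiv:2004.13861, 2020.

\bibitem{GK}
A.~G\'omez G\'omez and P.~L. Kaufmann.
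\newblock On the Vapnik-Chervonenkis dimension of products of intervals in $\R^d$.
\newblock arXiv:2104.07136, 2021.

\bibitem{Harris}
T.~E. Harris.
\newblock A lower bound for the critical probability in a certain percolation process.
\newblock {\em Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{Pollard}
D.~Pollard.
\newblock {\em Empirical Processes: Theory and Applications}.
\newblock Institute of Mathematical Statistics, 1990.

\bibitem{Sauer}
N.~Sauer.
\newblock On the density of families of sets.
\newblock {\em J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{Shelah}
S.~Shelah.
\newblock A combinatorial problem; stability and order for models and theories in infinitary languages.
\newblock {\em Pacific J. Math.}, 41:247--261, 1972.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
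\newblock {\em Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem{WD}
R.~S. Wenocur and R.~M. Dudley.
\newblock Some special Vapnik-Chervonenkis classes.
\newblock {\em Discrete Math.}, 33:313--318, 1981.

\end{thebibliography}

\end{document}
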